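# Instrumental variables estimation with competing risks when the strength of the instrument changes sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive instrumental variable estimators of cumulative hazard differences divide by the association between instrument and exposure among survivors. Selective mortality can reverse this association even when the instrument is valid and strong at baseline. We determine what the estimator of Martinussen and Vansteelandt does when the association passes through zero at a single time. Under curvature and density conditions, it follows the true effect curves with limiting probability exactly 1/4. With limiting probability 3/4 it follows a second, explicit set of curves. On the favourable event, the all-cause error has order $n^{-1/2}$ and a limit law with infinite mean, whereas the cause-specific errors have exact order $n^{-1/4}$. We also construct an estimator that passes the crossing. It is asymptotically normal for the all-cause effect and, for a binary instrument, attains the minimax rate for the cause-specific effects.

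*Keywords:* Boole transformation; Competing risk; Instrumental variable; Recursive estimator; Stable subordinator.

## 1 Introduction

An instrumental variable (IV) can remove unmeasured confounding only if it is associated with the exposure. With a time-to-event outcome, that association changes as the cohort is depleted. Suppose that an instrument raises the exposure of frail subjects and lowers that of robust ones. Its association with the exposure may then be positive at baseline and negative among long-term survivors, without any violation of the IV assumptions.

Martinussen et al. (2017) introduced a recursive IV estimator of a cumulative hazard difference, and Martinussen and Vansteelandt (2018) extended it to competing risks. These methods allow arbitrary exposures and do not assume that the instrument acts monotonically. Their theory does assume that the denominator of the recursion stays away from zero. The extension to treatment switching by Ying and Tchetgen Tchetgen (2021) also requires a non-zero denominator at every time, and those authors note that IV relevance does not guarantee it. The same requirement appears in the competing risk method of Li, Deng and Zhang (2026).

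We ask what happens if the denominator passes through zero once. The effects remain identified, provided that the hazard differences are continuous in time, so one might expect a brief disturbance followed by recovery. We show that recovery has limiting probability 1/4. We find the curves that are estimated otherwise, and the limit laws when recovery does occur. We then show how to pass the crossing reliably, and what this must cost for cause-specific effects. To our knowledge, no large sample theory has been available for these estimators beyond a zero of the denominator.

Several related phenomena are known. Burgess et al. (2014) observed that the estimating equations of multiplicative structural mean models can have several roots or none. Rates of $n^{-1/4}$ arise when a Jacobian is singular (Sargan, 1983; Rotnitzky et al., 2000), and trimming near a vanishing denominator is familiar from irregular identification (Khan and Tamer, 2010; Graham and Powell, 2012). Passage through a bifurcation has been studied under noise (Berglund and Gentz, 2002) and under discretisation (Engel and Kuehn, 2019). In our problem, the denominator near the crossing follows a random version of Boole's map $u\mapsto u-1/u$. For the deterministic map see Adler and Weiss (1973), and for Dynkin–Lamperti laws for such maps see Thaler (1998). Those results do not cover the recursion considered here, and we prove the estimates we need directly.

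Section 2 gives the model, the two solutions of its estimating equation and the new estimator. Section 3 states the large sample results, Section 4 works out an example, and Section 5 discusses their scope. The proofs for Section 3 are in the Appendix.

## 2 Model specification and estimation

### 2.1 The recursive estimator

Let $O=(X,G,L)$ consist of the exposure, the instrument and baseline covariates. Let $\tilde T$ be the event time and $\delta\in\{1,2\}$ its cause, with cause-specific hazards $\lambda^j(t\mid O)$. Write $(\tilde T^0,\delta^0)$ for the outcome under zero exposure and $\lambda_0^j(t\mid O)$ for its hazards. The model of Martinussen and Vansteelandt (2018) is

$$
\lambda^j(t\mid O)-\lambda^j_0(t\mid O)=\beta_j(t)X,\quad j=1,2,\qquad (\tilde T^0,\delta^0)\perp\!\!\!\perp G\mid L. \tag{1}
$$

The targets are $B_j(t)=\int_0^t\beta_j$ for $t\in[0,\tau]$. Omitting the index $j$ denotes a sum over causes, so that $B=B_1+B_2$.

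The censoring time $C$ is independent of all other variables, with hazard $\lambda_C$ and survival function $S_C$. Put $T=\min(\tilde T,C)$ and $R(t)=1(T\ge t)$, and let $N^j$ count observed events of cause $j$, which we call deaths. We observe $n$ independent subjects. Model (1) and the regularity conditions (i)–(iii) of the Appendix are assumed throughout.

Let $W=G-E(G\mid L)$, with fitted values $\hat W_i$, and define

$$
F(t,h)=E\{We^{hX}R(t)\},\qquad a=\partial_hF,\qquad b_j(t,h)=E\{We^{hX}R(t)\lambda^j(t\mid O)\}.
$$

Their sample versions $F_n$, $a_n$ and $b_{jn}$ use $\hat W_i$ and $1(T_i>t)$. The population estimating equation is

$$
a\{t,B(t)\}\,dB_j(t)=b_j\{t,B(t)\}\,dt,\qquad B_j(0)=0. \tag{2}
$$

The recursive estimator starts at zero. When subject $i$ dies of cause $j$ at time $t$, $\hat B_j$ jumps by

$$
\Delta=\frac{\xi}{n\,\hat a(t-)},\qquad\text{where}\quad \xi=\hat W_ie^{\hat B(t-)X_i},\quad \hat a(t)=a_n\{t,\hat B(t)\}. \tag{3}
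$$

We set $\Delta=0$ if the denominator is zero. The population value of the denominator is

$$
a_0(t)=a\{t,B(t)\}=S_C(t)\,E\{WX\,1(\tilde T^0>t)\}.
$$

### 2.2 A change of sign

In place of a lower bound on $|a_0|$ we assume the following.

**(S)** The function $a_0$ has exactly one zero $t_0$ in $[0,\tau]$, and $0<t_0<\tau$. With $h_0=B(t_0)$, both $\alpha=a_0'(t_0)$ and $c=\partial_ha(t_0,h_0)$ are non-zero.

Changing the sign of the instrument leaves (3) unchanged, so we take $c>0$. Define

$$
\pi_j=-\alpha^{-1}E\{WXe^{h_0X}R(t_0)\lambda_0^j(t_0\mid O)\}.
$$

**Proposition 1.** *Assume (S). Then $\pi_1+\pi_2=1$, and near $(t_0,h_0)$ the zero set of $F$ consists of the graphs of $B$ and of a second $C^1$ function $h^\dagger$. For as long as $h^\dagger$ can be continued to the right of $t_0$ with $a\{t,h^\dagger(t)\}\ne0$, equation (2) has a second solution. It equals $B_j$ up to $t_0$, and thereafter*

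$$
B_j^\dagger(t)=B_j(t_0)+\int_{t_0}^t\frac{b_j\{v,h^\dagger(v)\}}{a\{v,h^\dagger(v)\}}\,dv. \tag{4}
$$

*The derivative of $B_j^\dagger$ jumps by $-2\alpha\pi_j/c$ at $t_0$. The only continuously differentiable solution of (2) is $(B_1,B_2)$.*

*Proof.* We have $e^{B(t)X}E\{R(t)\mid O\}=S_C(t)P(\tilde T^0>t\mid O)$. The independence in (1) therefore makes both $F$ and $b_j-\beta_ja=E(We^{hX}R\lambda_0^j)$ vanish at $h=B(t)$. Also $\partial_tF=-b-\lambda_CF$. Differentiating in $h$ gives $\alpha=-\partial_h(b-\beta a)(t_0,h_0)$, that is, $\pi_1+\pi_2=1$. With $s=t-t_0$ and $y=h-B(t)$, Taylor expansion yields

$$
a(t,h)=\alpha s+cy+O(s^2+y^2),\qquad
b_j(t,h)=\beta_j(t)a(t,h)-\alpha\pi_jy+O(s^2+y^2). \tag{5}
$$

The quotient $F/y$ extends to a $C^1$ function with linear part $\alpha s+cy/2$. The implicit function theorem gives $h^\dagger$, along which $y=-2\alpha s/c+o(s)$ and $a=-\alpha s+o(s)$. By (5), the integrand in (4) tends to $\beta_j(t_0)-2\alpha\pi_j/c$ at $t_0$. Differentiating $F\{t,h^\dagger(t)\}=0$ shows that $B^\dagger=h^\dagger$ after $t_0$, so (4) solves (2).

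Along any solution of (2) we have $dF=-\lambda_CF\,dt$, and hence $F=0$. The sum of its components can therefore leave $B$ only at $t_0$, and only along $h^\dagger$, which creates a kink. If the sum is $B$, then (2) determines the derivatives of both components at every $t\ne t_0$. $\Box$

From now on $\tau$ is such that the continuation in Proposition 1 is possible on $(t_0,\tau]$. This holds whenever $\tau-t_0$ is small enough, and for every $\tau$ in the example of Section 4.

### 2.3 An estimator that passes the crossing

The point $(t_0,h_0)$ is a saddle of $F$ at height zero. We estimate the saddle and follow the level curve of $F_n$ at its height. Suppose that each $\beta_j$ has a Lipschitz derivative of order $q-1$, for an integer $q\ge1$. Split the sample in two, write $n$ here for the size of each half, and put $r=n^{-1/(2q+3)}$.

1. In the first half, run (3) until the first time $\sigma$ at which $|\hat a|\le n^{-1/8}$. Choose the sign of the instrument so that $\partial_ha_n\{\sigma,\hat B(\sigma)\}>0$. Compute
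$$
\hat z=\max_{|t-\sigma|\le n^{-1/9}}\ \min_{|h-\hat B(\sigma)|\le n^{-1/10}}F_n(t,h),
$$
and let $\hat t$ attain the maximum.

2. At $t=\hat t-n^{-1/5}$, take the root of $F_n(t,h)=\hat z$, in the same range of $h$, at which $a_n$ has the sign of $\hat a(0)$. At $t=\hat t+n^{-1/5}$, take the root at which it has the opposite sign. Move outwards in time from these two points, choosing the nearest root whenever $F_n$ changes. Call the result $\check B$.

3. For $|t-\hat t|>r$, define the increments of $\check B_j$ by applying (3) to the second half, with $\check B$ in place of $\hat B$. Start from $\check B_j(0)=0$. On $[\hat t-r,\hat t+r]$, let $\check B_j$ be the polynomial of degree at most $q$ through its values at $\hat t-r,\dots,\hat t-(q+1)r$.

If any step is undefined, we retain (3).

## 3 Large sample properties

Define

$$
d\Psi_n(t)=\frac1n\sum_i\hat W_ie^{B(t)X_i}\{dN_i(t)-R_i(t)X_i\,dB(t)\},\qquad
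Z_n(t)=-n^{1/2}\int_0^t\frac{S_C(t)}{S_C(v)}\,d\Psi_n(v).
$$

The process $Z_n$ converges weakly to a continuous zero-mean Gaussian process $Z$, and $Z_0=Z(t_0)$ has positive variance. For the exact limit theory we use one more condition.

**(D)** For $(t,h)$ near $(t_0,h_0)$, the law of $We^{hX}$ given a death at time $t$ has a density $f_{t,h}(x)$ that is jointly continuous in $(t,h,x)$.

This is natural when the instrument is continuous, or when the exposure is continuous and $h_0\ne0$. Let

$$
E_n=\{\hat a(0)\,\hat a(\tau)<0\}
$$

be the observable event that the denominator ends with the opposite sign from the one it started with.

**Proposition 2.** *Assume (S).*

*(a) For every $\varepsilon>0$, $\ \liminf_nP(\max_j\|\hat B_j-B_j^\dagger\|_\infty\le\varepsilon)\ge1/2$.*

*Assume also (D). Then:*

*(b) $P(E_n)\to1/4$, and for $j=1,2$,*

$$
1(E_n)\,\|\hat B_j-B_j\|_\infty+1(E_n^c)\,\|\hat B_j-B_j^\dagger\|_\infty\to0\quad\text{in probability}.
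$$

*(c) For fixed $t\in(t_0,\tau]$, the law of $n^{1/2}\{\hat B(t)-B(t)\}$ given $E_n$ converges to the law of*

$$
\frac1{a_0(t)}\left\{\frac{S_C(t)}{S_C(t_0)}(1+\mathcal C^2)Z_0-Z(t)\right\}\quad\text{given }Z_0>0,
$$

*where $\mathcal C$ is standard Cauchy and independent of $Z$.*

*(d) For fixed $t\in(t_0,\tau]$, given $E_n$,*

$$
n^{1/4}\{\hat B_1(t)-B_1(t),\ \hat B_2(t)-B_2(t)\}\to(Y,-Y)\quad\text{in distribution}.
$$

*The law of $Y$, given by (15) in the Appendix, has no atoms and does not depend on $t$.*

The number 1/4 has a simple explanation. The recursion approximately follows a level curve of $F_n$, and sampling error separates the two curves that cross at the saddle. If $Z_0<0$, the incoming curve joins the false outgoing one, and the estimator moves onto it without its denominator changing sign. If $Z_0>0$, the incoming curve folds back before $t_0$. The denominator is then driven towards zero until a large step carries the estimator past the fold. The sign of that step is asymptotically a fair coin, and it selects the outgoing curve.

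Part (d) is specific to competing risks. The large steps have order $n^{-1/4}$, and each is charged to the cause of the death that triggered it. The level curve later corrects the sum $\hat B_1+\hat B_2$, but nothing corrects its division between the causes.

For the estimator of Section 2.3, fix a law for the data without the cause labels that satisfies (S). Let $\mathcal P_q$ consist of all laws with this marginal that satisfy (1), with fixed bounds in condition (ii) and a fixed bound on the Lipschitz constants of $\beta_j^{(q-1)}$.

**Proposition 3.** *(a) For fixed $t\ne t_0$, $n^{1/2}\{\check B(t)-B(t)\}$ is asymptotically normal with mean zero. Uniformly over $\mathcal P_q$,*

$$
\max_j\|\check B_j-B_j\|_\infty=O_p\big(n^{-(q+1)/(2q+3)}\big).
$$

*(b) Suppose that $G$ is binary and there are no covariates. Suppose also that some law in $\mathcal P_q$ satisfies the bounds strictly and has both $\lambda_0^j$ bounded away from zero. Then for each $t>t_0$ there is $\varepsilon>0$ such that*

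$$
\liminf_n\ \inf_{\tilde B_1}\ \sup_{P\in\mathcal P_q}P\big\{|\tilde B_1-B_1(t)|\ge\varepsilon n^{-(q+1)/(2q+3)}\big\}>0,
$$

*where the infimum is over all estimators.*

Condition (D) is not needed here. For Lipschitz hazard differences the optimal rate is $n^{-2/5}$, and no finite $q$ restores $n^{-1/2}$.

## 4 A worked example

Let $G$, $U$ and $X_0$ be independent. The instrument $G$ is a fair coin, the unmeasured confounder $U$ is binary with $P(U=1)=p>1/2$, and $X_0$ has a continuous density that vanishes outside $[1,2]$. Let

$$
X=X_0+G(2U-1),\qquad \lambda^j(t\mid X,G,U)=\lambda_j+\beta_jX+\psi_jU,
$$

with constants $\lambda_j,\psi_j>0$ and $\beta_j\ge0$. Model (1) holds. With $y=h-\beta t$,

$$
F(t,h)=\tfrac14S_C(t)e^{-(\lambda_1+\lambda_2)t}E(e^{yX_0})\,(e^y-1)\{pe^{-\psi t}-(1-p)e^{-y}\}.
$$

Hence (S) holds with $t_0=\psi^{-1}\log\{p/(1-p)\}$ and any $\tau>t_0$. The second root is $y=\psi(t-t_0)$. On this root, $a$ equals the contribution to $F$ of the subjects with $U=1$, and $b_j-\beta_ja$ equals $\psi_j$ times that contribution. Therefore

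$$
B_j^\dagger(t)=\beta_jt+\psi_j(t-t_0)_+ .
$$

Condition (D) holds when $\beta>0$. In three quarters of large samples, the estimated curves after $t_0$ then have slopes $\beta_j+\psi_j$: the whole effect of the confounder is added to that of the exposure. When $\beta_1=\beta_2=0$, Proposition 2(a) shows that this happens in at least half of large samples.

For instance, take the hazards used in the simulations of Martinussen and Vansteelandt (2018), namely $\lambda_j=\psi_j=0.1$, $\beta_1=0$ and $\beta_2=0.2$, and let $p=0.6$. Then $t_0\approx2.03$. At $t=3.5$ the true effects are $(0,\,0.70)$, while the limit that has probability 3/4 is approximately $(0.15,\,0.85)$.

## 5 Concluding remarks

A fitted denominator that keeps its sign is not evidence that the population denominator does so. Under (S) and (D), the samples in which it ends with its original sign are asymptotically those in which the estimator fails. A more useful warning is that $|\hat a|$ falls close to zero and then rebounds.

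A sign change requires an instrument that acts in both directions. For a randomised binary instrument with potential exposures $X(0)$ and $X(1)$, $a_0(t)$ is a positive multiple of $E[\{X(1)-X(0)\}1(\tilde T^0>t)]$. Trials with one-sided non-compliance, such as the HIP trial analysed by Martinussen and Vansteelandt (2018), are therefore unaffected. Without monotonicity, a simple zero of $a_0$ persists under small smooth changes of the data-generating mechanism.

Our results do not cover a binary exposure, for which $c=0$, or censoring that depends on covariates. We have not determined the exact failure probability without (D). The results are asymptotic, and the tuning constants in Section 2.3 were chosen for the proofs and have not been studied in finite samples.

## Appendix: Large sample properties

### Conditions and preliminaries

(i) $X$ and $G$ are bounded.

(ii) On $[0,\tau]$, the functions $\beta_j$, $\lambda_C$ and $\lambda^j(\cdot\mid O)$ are bounded and Lipschitz, uniformly in $O$. The $\lambda^j$ are bounded away from zero.

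(iii) $\hat W_i=G_i-\mu(L_i;\hat\theta)$, where $\mu$ is a correct model for $E(G\mid L)$ that is bounded and has two bounded derivatives in $\theta$. The estimator $\hat\theta$ depends only on baseline data and is asymptotically linear with finite variance.

Put $d=n^{-1/4}\log n$ and $t_\pm=t_0\pm d$, and call $[t_-,t_+]$ the *window*. Write $s=t-t_0$ and $y(t)=\hat B(t)-B(t)$. The history $\mathcal F_t$ contains all baseline data and the follow-up to time $t$. The letter $A$ denotes a generic constant, and "whp" means with probability tending to one. Martingales are bounded through their predictable variation by Lenglart's inequality (Andersen et al., 1993).

Fix $M>1+\|B\|_\infty+\|B^\dagger\|_\infty$. We use the following approximations.

**(U)** Uniformly in $t\le\tau$ and $|h|\le M$, the function $F_n$, its first three $h$-derivatives, $b_{jn}$ and $\ell_n(t)=n^{-1}\sum_iR_i(t)\lambda(t\mid O_i)$ are within $O_p(n^{-1/2})$ of their population values. Under (D), so is
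$$
n^{-1}\sum_iR_i(t)\lambda^j(t\mid O_i)1(\hat W_ie^{hX_i}\le x),
$$
uniformly in $x$ and in $(t,h)$ near $(t_0,h_0)$.

With $W_i$ in place of $\hat W_i$, the summands are products of bounded Lipschitz-parametrised functions and indicators of VC classes. For the last indicator, split by the sign of $W$ and take logarithms. They therefore form Donsker classes (van der Vaart and Wellner, 1996). Replacing $W_i$ by $\hat W_i$ costs $O_p(n^{-1/2})$, because $\max_i|\hat W_i-W_i|=O_p(n^{-1/2})$ and the density in (D) is bounded.

The same argument and a Taylor expansion in $\theta$ give the weak convergence of $Z_n$. The term due to $\hat\theta$ depends only on $O$. Given $O$ with $W\ne0$, the remaining summand at $t_0$ differs between subjects who die just before $t_0$ and subjects who survive it. Thus $\operatorname{var}(Z_0)>0$.

### An exact identity

At a death of subject $i$, (3) and Taylor's formula show that $F_n\{t,\hat B(t)\}$ jumps by

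$$
\Delta Q=\tfrac12\,\partial_ha_n(t-,\tilde h)\Delta^2-\hat a(t-)\Delta\,(e^{\Delta X_i}-1), \tag{6}
$$

for some $\tilde h$ between $\hat B(t-)$ and $\hat B(t)$. Let $Q$ be the sum of these jumps, and put $\Lambda(t)=F_n\{t,\hat B(t)\}-F_n\{t,B(t)\}$. Accounting for deaths, censorings and the motion of $B$ gives

$$
d\Lambda=d\Psi_n+dQ-\lambda_C\Lambda\,dt-d\tilde M .
$$

Here $d\tilde M=n^{-1}\sum_i\hat W_i\{e^{\hat B(t-)X_i}-e^{B(t)X_i}\}\,dM_i^C$, and the $M_i^C$ are the censoring martingales. Hence

$$
\Lambda(t)=-n^{-1/2}Z_n(t)+\int_0^t\frac{S_C(t)}{S_C(v)}\,d(Q-\tilde M)(v). \tag{7}
$$

As long as $|\hat B|\le M$, we have $|\Delta Q|\le A\Delta^2$ and $\tilde M=O_p(n^{-1/2})$. Uniformly over such times,

$$
|F\{t,\hat B(t)\}|\le O_p(n^{-1/2})+A\sum_{[0,t]}\Delta^2. \tag{8}
$$

### Away from the crossing

**Lemma 1.** *Let $[t_1,t_2]$ be $[0,t_-]$ or $[t_+,\tau]$, and let $B_j^*$ be either solution in Proposition 1. Suppose that, on an event in $\mathcal F_{t_1}$, we have $|\hat B|\le M$ up to $t_1$, $\sum_{[0,t_1]}\Delta^2=O_p(n^{-1/2})$ and $\hat B(t_1)-B^*(t_1)=o_p(|t_1-t_0|)$. Then on that event*

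$$
\sup_{[t_1,t_2]}|s|\,|\hat B-B^*|=O_p(n^{-1/2}),\qquad \sum_{(t_1,t_2]}\Delta^2=o_p(n^{-1/2}),
$$

*and each $\hat B_j-B_j^*$ changes by $o_p(n^{-1/4})$, uniformly over $[t_1,t_2]$.*

The hypotheses hold trivially at $t_1=0$.

*Proof.* There is $c_1>0$ such that $|a(t,h)|\ge2c_1|s|$ on the cone $|h-B^*(t)|\le2c_1|s|$. By (U), whp $|a_n|\ge c_1|s|$ on the part of the cone with $|s|\ge d$.

Stop the recursion when $|\hat B-B^*|$ first exceeds $c_1|s|$. Up to and including that time, $|\Delta|\le A/(n|s|)=o(|s|)$, so the path remains in the cone. Deaths have intensity at most $An$, so the new steps have $\sum\Delta^2=O_p\{1/(nd)\}=o_p(n^{-1/2})$. Now (8) gives $|\hat B-B^*|\le O_p(n^{-1/2})/|s|=o_p(|s|)$. Thus whp the recursion is never stopped, and the first two claims follow.

The martingale part of $\hat B_j$ has predictable variation $O\{1/(nd)\}$. The drift of $\hat B_j-B_j^*$ is $\{b_{jn}(t,\hat B)-\beta_j^*\hat a\}/\hat a$, where $\beta_j^*$ is the bounded derivative of $B_j^*$. By (2) and (U), this drift is at most $\{A|\hat B-B^*|+O_p(n^{-1/2})\}/|s|$ in absolute value. The total change is therefore $O_p(n^{-1/2}/d)=o_p(n^{-1/4})$. $\Box$

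### Inside the window

Put

$$
z_n=Z_n(t_-),\qquad J(t)=\tfrac12cn^{1/2}\sum_{(t_-,t]}\Delta^2 .
$$

Whp the window contains at most $k_n=\lceil And\rceil$ deaths.

**Lemma 2.** *Fix $A_0,\zeta>0$.*

*(a) Whp $|y(t)|\le3|\alpha|d/c$ at all times in the window with $J(t)\le A_0$. Uniformly over these times,*

$$
n^{1/2}\hat a(t)^2=n^{1/2}\alpha^2s^2+2c\{J(t)-z_n\}+o_p(1). \tag{9}
$$

*(b) Whp, if $z_n+\zeta<J(t')\le A_0$ for some $t'$ in the window, then on $[t',t_+]$ the denominator keeps its sign and $|\hat a|\ge(c\zeta)^{1/2}n^{-1/4}$. Moreover $J(t_+)-J(t')=O(d)$.*

*(c) On $\{J(t_+)\le A_0\}$ the hypotheses of Lemma 1 hold at $t_+$, with $B^*=B$ if $\alpha\hat a(t_+)>0$ and $B^*=B^\dagger$ otherwise.*

*Proof.* (a) While $J\le A_0$, every step is $O(n^{-1/4})=o(d)$. Also $y(t_-)=o_p(d)$ by Lemma 1. Hence $y=O(d)$ up to and including any first violation of the stated bound. In that range, (5) and (U) give

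$$
\hat a=\alpha s+cy+O(d^2),\qquad \Lambda=\alpha sy+\tfrac12cy^2+O(d^3),
$$

so that $\hat a^2=\alpha^2s^2+2c\Lambda+O(d^3)$. By (6), $\Delta Q=\{c/2+O(d)\}\Delta^2$ there. By Lemma 1, the jumps of $Q$ before $t_-$ contribute $o_p(n^{-1/2})$ to (7). So does $\tilde M$, whose predictable variation is at most $An^{-1}\int y^2$. Since $Z_n(t)=z_n+o_p(1)$ in the window, (9) follows. It implies $|\hat a|\le|\alpha|d+o_p(d)$, and so $c|y|\le2|\alpha|d+o_p(d)$. Whp there is therefore no first violation.

(b) Apply (a) with $A_0+1$. Since $J$ is increasing, the lower bound on $|\hat a|$ holds until $J$ exceeds $A_0+1$. Every step taken under this bound is $O(n^{-3/4})$, and together such steps add $O(k_n/n)=O(d)$ to $J$. Hence $J$ never exceeds $A_0+1$. Each death or censoring changes $\hat a$ by $O(n^{-3/4})$, which is too little to change its sign.

(c) By (9), $\hat a(t_+)=\pm\alpha d+o_p(d)$. Accordingly $y(t_+)$ is $o_p(d)$ or $-2\alpha d/c+o_p(d)$, which are the positions of the two curves. $\Box$

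It remains to find $J(t_+)$ and the sign of $\hat a(t_+)$. On $\{z_n<-\zeta\}$, Lemma 2(b) with $t'=t_-$ does this: $J(t_+)=o_p(1)$, and the recursion leaves along $B^\dagger$. For $z_n>0$ we need (D), which is assumed in the next three subsections.

### The denominator as a random Boole map

Let $\tau_1<\tau_2<\cdots$ be the death times after $t_-$, and let $\xi_k$, $\Delta_k$ and $\delta_k$ belong to the $k$th death. Put

$$
\mathcal G_k=\mathcal F_{\tau_k-},\qquad u_k=(n/c)^{1/2}\hat a(\tau_k-),\qquad J_k=J(\tau_k-).
$$

Then $\Delta_k=(nc)^{-1/2}\xi_k/u_k$ and $J_{k+1}-J_k=n^{-1/2}\xi_k^2/(2u_k^2)$. Given $\mathcal G_k$, subject $i$ and cause $j$ are selected with probability proportional to $R_i(\tau_k)\lambda^j(\tau_k\mid O_i)$.

Let $\nu$ be the law of $(We^{h_0X},\delta)$ given a death at $t_0$. Its first marginal has the continuous, compactly supported density $f=f_{t_0,h_0}$. This density has mean zero, because $b(t_0,h_0)=0$.

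Fix $\eta,\zeta>0$ and a large constant $u_*$. Let $\rho$ be the first $k$ at which one of the following holds:

- (R1) $\tau_k>t_0$;
- (R2) $J_k>z_n+\zeta$;
- (R3) $|u_k|\le\eta n^{-1/4}$;
- (R4) $k>k_n$, or $|y(\tau_k-)|>3|\alpha|d/c$, or an error in (U) at $\tau_k-$ exceeds $d^2$, or $|u_1|\le u_*$.

This is a stopping index for $(\mathcal G_k)$. Since $J_\rho\le|z_n|+\zeta+A/\eta^2$ is tight, Lemmas 1 and 2 show that whp (R4) does not hold at $\rho$. If (R1) holds at $\rho$, then (9) at $t_0$ gives $J_\rho\ge z_n-o_p(1)$.

For $k<\rho$, the next death occurs within time $d$ and before $\log^2n$ censorings, except with conditional probability smaller than every power of $n$. All quantities summed below are polynomially bounded, so we ignore this event. Expanding $a_n$ in $h$ gives

$$
u_{k+1}=u_k+\kappa_k\,\xi_k/u_k+e_k,\qquad |e_k|\le Ad^2(1+\xi_k^2/u_k^2), \tag{10}
$$

where $\kappa_k=c^{-1}\partial_ha_n\{\tau_k-,\hat B(\tau_k-)\}=1+O(d)$ is $\mathcal G_k$-measurable. Eliminating $y$ from (5) gives $b=(\beta-\alpha/c)a+\alpha^2s/c+O(d^2)$. As $s\le0$ for $k<\rho$,

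$$
E(\xi_k\mid\mathcal G_k)\le Ad^2(1+|u_k|). \tag{11}
$$

The ideal step $u\mapsto u+\xi/u$, with $\xi\sim f$, has transition density $\mathsf p(u,x)=|u|f\{u(x-u)\}$. For every fixed $x_1$ there is $x_2$ such that

$$
P(u_{k+1}\in I\mid\mathcal G_k)=\Big\{\int_I\mathsf p(u_k,x)\,dx+o(|I|)\Big\}1(|u_k|\le x_2), \tag{12}
$$

uniformly over $k<\rho$ and intervals $I\subset[-x_1,x_1]$ of length at least $n^{-1/3}$.

To see this, note that $|\xi_k/u_k|=O(n^{1/4})$, so $e_k=o(1+|\xi_k/u_k|)$. Since $\xi_k$ is bounded, $I$ cannot be reached from large $|u_k|$. If $|u_k|\le x_2$ and either $u_{k+1}$ or $u_k+\kappa_k\xi_k/u_k$ lies in $I$, then $\xi_k/u_k$ is bounded and $e_k=O(d^2)$. Dropping $e_k$ thus amounts to moving the endpoints of $I$ by $O(d^2)$. By (U), replacing the conditional law of $\xi_k$ by $f_{\tau_k,\hat B(\tau_k-)}$ costs another $O(d^2)=o(|I|)$. Uniform continuity in (D) now gives (12). We take $u_*$ at least as large as the $x_2$ that belongs to $x_1=1$.

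In what follows, constants may depend on $\eta$ and $\zeta$ but not on $K$.

**Lemma 3.** *Let $V=E\sum_{k<\rho}1(|u_k|\le u_*)$. Then $V=O(n^{1/4})$, and for each fixed $K\ge\eta$,*

$$
n^{-1/2}E\sum_{k<\rho}u_k^{-2}\,1(|u_k|>Kn^{-1/4})\le A/K+o(1).
$$

*Proof. Step 1: small values.* Applying (12) to the preceding index gives

$$
E\sum_{k<\rho}1(|u_k|\le x)\le AxV,\qquad \eta n^{-1/4}\le x\le u_*. \tag{13}
$$

*Step 2: large values.* For $|u_k|>u_*$ write $u_{k+1}=u_k(1+w)$, where $|w|\le1/2$. Use $(1+w)^{1/2}\le1+w/2-w^2/16$, together with (10), (11) and the fact that $E(\xi_k^2\mid\mathcal G_k)$ is bounded below. For some $c_2>0$,

$$
E(|u_{k+1}|^{1/2}\mid\mathcal G_k)-|u_k|^{1/2}\le Ad^2|u_k|^{-1/2}-2c_2|u_k|^{-7/2}\le Ad^{7/3}-c_2|u_k|^{-7/2}.
$$

For $|u_k|\le u_*$ we have $|u_{k+1}|^{1/2}\le A|u_k|^{-1/2}$, and by (13) these terms have expected sum at most $AV$. Now sum over $k<\rho$. Both $|u_1|^{1/2}\le A(n^{1/2}d)^{1/2}$ and $k_nd^{7/3}$ are $o(n^{1/4})$, so

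$$
V':=E\sum_{k<\rho}|u_k|^{-7/2}1(|u_k|>u_*)\le AV+o(n^{1/4}). \tag{14}
$$

*Step 3: zero is accessible.* Let $\mathsf P$ be the operator with kernel $\mathsf p$. It preserves the continuous functions of compact support. Put $g(u)=\mathsf p(u,0)$. We claim that for every $u\ne0$ there is $i\ge1$ with $\mathsf P^ig(u)>0$.

Since $f$ has mean zero, there is $\vartheta>0$ with $f(-\vartheta^2)>0$. Let $\mathsf Tx=x-\vartheta^2/x$. Then $\mathsf p(x,\mathsf Tx)>0$ and $g(\pm\vartheta)>0$, so $\mathsf P^ig(x)>0$ whenever $\mathsf T^ix=\pm\vartheta$.

Such points $x$ are dense. Otherwise, all iterates of some open interval avoid $0$ and $\pm\vartheta$, and so are intervals. Infinitely many of them lie in $(-\vartheta,\vartheta)$, because $|\mathsf Tx|=|x|-\vartheta^2/|x|$ outside that set. But $\mathsf T'\ge1$ everywhere and $\mathsf T'\ge2$ on that set, so their lengths tend to infinity, which is impossible. As $\mathsf p(u,\cdot)$ is positive on an open interval, the claim follows.

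*Step 4: the bound on $V$.* By (13), we can fix $x_0>0$ so that the indices with $x_0\le|u_k|\le u_*$ account for at least half of $V$. By compactness, there are $m$ and $c_3>0$ with $\sum_{i=1}^m\mathsf P^ig\ge c_3$ on that set. The function $\phi=\sum_{i=0}^{m-1}(m-i)\mathsf P^ig$ is continuous with compact support, and

$$
\mathsf P\phi-\phi=\sum_{i=1}^m\mathsf P^ig-mg .
$$

Put $V_g=E\sum_{k<\rho}g(u_k)$. Summing $\phi(u_{k+1})-\phi(u_k)$ over $k<\rho$ and using (12) gives

$$
\tfrac12c_3V-mV_g\le2\|\phi\|_\infty+o(V+V').
$$

With (14), this yields $V\le AV_g+o(n^{1/4})$. On the other hand, (R3) holds for at most one index up to $\rho$, so (12) gives

$$
1\ge2\eta n^{-1/4}\{V_g+o(V)\}.
$$

Together these inequalities prove $V=O(n^{1/4})$.

*Step 5: the sum.* By (13), the indices with $Kn^{-1/4}<|u_k|\le u_*$ contribute at most $AVn^{1/4}/K$ to $E\sum u_k^{-2}$. By Hölder's inequality and (14), those with $|u_k|>u_*$ contribute at most

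$$
(V')^{4/7}k_n^{3/7}=O(n^{13/28}\log n)=o(n^{1/2}).\qquad\Box
$$

### The large steps

Fix $K>\eta$. Call $k\le\rho$ a *landing* if $|u_k|\le Kn^{-1/4}$, and give it the mark $(n^{1/4}u_k,\xi_k,\delta_k)$. Denote the successive marks by $(v^{(m)},\xi^{(m)},\delta^{(m)})$, $m\ge1$. After the last landing, continue the sequence with artificial independent marks of law $\mathrm{Unif}[-K,K]\otimes\nu$.

**Lemma 4.** *Any fixed number of marks are asymptotically independent with law $\mathrm{Unif}[-K,K]\otimes\nu$. They are also asymptotically independent of any sequence of $\mathcal F_{t_-}$-measurable variables.*

*Proof.* We argue by induction on $m$. Let $\Phi$ be a uniformly bounded function of the history to $t_-$ and the first $m-1$ marks, and let $I\subset[-K,K]$ be an interval of positive length. By (12), for $k<\rho$ the variable

$$
1(n^{1/4}u_{k+1}\in I)-\frac{|I|}{2K}\,1(n^{1/4}|u_{k+1}|\le K)
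$$

has conditional mean $o(n^{-1/4})1(|u_k|\le u_*)$ given $\mathcal G_k$. Multiply it by $\Phi$ and by the indicator that exactly $m-1$ landings have occurred up to $k$, and sum over $k<\rho$.

The multiplier is $\mathcal G_k$-measurable unless $k$ is the $(m-1)$th landing. That single term is non-zero with probability $O(n^{-1/4})$, by (12). The other terms have total expectation $o(n^{-1/4})V=o(1)$. Whp the first index is not a landing, and an artificial $m$th mark has exactly the stated law. Hence

$$
E\big[\Phi\{1(v^{(m)}\in I)-|I|/(2K)\}\big]\to0 .
$$

At a landing $k$, the earlier marks and $u_k$ are $\mathcal G_k$-measurable. By (U) and continuity, the conditional law of $(\xi_k,\delta_k)$ converges in probability to $\nu$. This completes the induction. $\Box$

### Leaving the window

Let $\Sigma_m=\sum_{i\le m}(\xi^{(i)}/v^{(i)})^2/2$, and let $m^*$ be the first $m$ with $\Sigma_m>z_n$. Let $J^\circ$ be the contribution to $J_\rho$ of the indices that are not landings. By Lemma 3, $EJ^\circ\le A/K+o(1)$. Consider the event

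$$
\mathcal A=\Big\{z_n>0,\quad \Sigma_{m^*-1}<z_n-2\zeta,\quad \Sigma_{m^*}>z_n+\zeta,\quad \min_{m\le m^*}|v^{(m)}|>\eta,\quad J^\circ\le\zeta\Big\}.
$$

On $\mathcal A$, suppose that fewer than $m^*$ landings occur strictly before $\rho$. Then $J_\rho<z_n-\zeta$, which excludes (R2) and, whp, (R1). Under (R3), $\rho$ would be one of the first $m^*$ landings and would have $|v^{(m)}|\le\eta$, which is also excluded. Since (R4) has vanishing probability, whp the $m^*$th landing occurs before $\rho$, and (R2) holds at the next index.

At that landing $|\xi_k/u_k|\ge(6\zeta)^{1/2}n^{1/4}$, so this term determines the sign in (10). Lemma 2(b) now shows that, whp on $\mathcal A$,

$$
J(t_+)=\Sigma_{m^*}+J^\circ+o_p(1),\qquad \operatorname{sign}\hat a(t_+)=\operatorname{sign}\big(\xi^{(m^*)}/v^{(m^*)}\big).
$$

To remove $K$, take a Poisson process of points $(l_i,v_i,\bar\xi_i,\bar\delta_i)$, with $l_i>0$ and $v_i\in\mathbb R$, that has intensity $dl\,dv\,d\nu$ and is independent of $Z$. Its points with $|v_i|\le K$, ordered by $l_i$, have the limiting law in Lemma 4. The process

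$$
\Sigma(l)=\sum_{l_i\le l}\bar\xi_i^2/(2v_i^2)
$$

has no drift and has Lévy tail $(2/x)^{1/2}E|\bar\xi|$. It is therefore a stable subordinator of index 1/2.

We use the Dynkin–Lamperti law for this process (Bertoin, 1996, Chapter III). If $l^*$ is its first passage time above $z>0$, then $\Sigma(l^*-)<z<\Sigma(l^*)$ almost surely, and $\Sigma(l^*)/z-1$ has density $\{\pi x^{1/2}(1+x)\}^{-1}$ on $(0,\infty)$. This is the density of $\mathcal C^2$.

Take $z=Z_0$ on $\{Z_0>0\}$, and let $i^*$ index the point at $l^*$. Almost surely $i^*$ is also the crossing point of the truncated sum for all large $K$, and $\min_{l_i\le l^*}|v_i|>0$. Thus $P(\mathcal A)\to1/2$ on letting first $n\to\infty$, then $K\to\infty$, and finally $\eta,\zeta\to0$. In the same limit $P(z_n<-\zeta)\to1/2$.

It follows that $J(t_+)$ is tight and converges in law, jointly with $z_n$, to $(1+\mathcal C^2)\max(Z_0,0)$. The event $\{\alpha\hat a(t_+)>0\}$ corresponds in the limit to

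$$
\mathcal E=\{Z_0>0,\ \alpha\bar\xi_{i^*}/v_{i^*}>0\}.
$$

The signs of the $v_i$ are fair coins independent of everything else. Hence $P(\mathcal E)=1/4$, and the sign at $i^*$ is independent of $(Z,\mathcal C)$.

### Proof of Proposition 2

*The separate causes.* Put $\Gamma=\hat B_1-B_1-\pi_1y$ and $\chi_k=1(\delta_k=1)-\pi_1$. The terms linear in $y$ in (5) cancel from $b_1-\pi_1b$. In the window, therefore,

$$
E(\Delta_k\chi_k\mid\mathcal G_k)=\frac{(\beta_1-\pi_1\beta)(\tau_k)}{n\,\ell_n(\tau_k)}+O\Big(\frac{d^2}{n^{1/2}|u_k|}\Big).
$$

The sum of the first terms differs from $\int(\beta_1-\pi_1\beta)\,dt$ by a martingale of order $O_p(n^{-1/2})$.

Over the window, $\sum u_k^{-2}=O_p(n^{1/2})$. On $\{z_n<-\zeta\}$ this follows from Lemma 2(b) alone, without (D). On $\mathcal A$ it follows from Lemma 3 with $K=\eta$, and from Lemma 2(b) for $k\ge\rho$. By the Cauchy–Schwarz inequality, the remainders sum to $O_p(d^2n^{-1/4}k_n^{1/2})=o_p(n^{-1/4})$. Uniformly in the window, then,

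$$
\Gamma(t)-\Gamma(t_-)=\sum_{\tau_k\le t}\omega_k+o_p(n^{-1/4}),\qquad \omega_k=\Delta_k\chi_k-E(\Delta_k\chi_k\mid\mathcal G_k).
$$

Since $E(\omega_k^2\mid\mathcal G_k)\le A/(nu_k^2)$, the right side is uniformly $O_p(n^{-1/4})$. As $y=O_p(d)$, both $\hat B_j$ change by $o_p(1)$ in the window.

*Parts (a) and (b).* Combine the last statement with Lemmas 1 and 2(c). On $\{z_n<-\zeta\}$ this gives uniform convergence to $B_j^\dagger$, and (a) follows on letting $\zeta\to0$. Under (D) it gives uniform convergence to $B_j$ on $\{\alpha\hat a(t_+)>0\}$ and to $B_j^\dagger$ on the complement. Now $a_0(\tau)$ has the sign of $\alpha$, while $a_0(0)$ and $a\{\tau,B^\dagger(\tau)\}$ have the opposite sign. So $E_n$ agrees whp with $\{\alpha\hat a(t_+)>0\}$, which proves (b).

*Part (c).* On $E_n$ we have $\tilde M=o_p(n^{-1/2})$ throughout. By (7) and Lemma 1,

$$
n^{1/2}a_0(t)y(t)=\frac{S_C(t)}{S_C(t_0)}J(t_+)-Z_n(t)+o_p(1).
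$$

It remains to check that the marks are asymptotically independent of $\{z_n,Z_n(t)\}$. Split $Z_n(t)$ into three parts by conditioning on $\mathcal F_{t_-}$ and $\mathcal F_{t_+}$.

The first part is covered by Lemma 4. The second has conditional variance $O(d)$, since subjects evolve independently given the history and each leaves during the window with probability $O(d)$. Given $\mathcal F_{t_+}$, the third is $n^{-1/2}$ times a sum of independent bounded centred terms, and its conditional variance converges to a constant. By the Lindeberg theorem it is asymptotically independent of $\mathcal F_{t_+}$. This proves (c).

*Part (d).* On $E_n$, Lemma 1 gives

$$
\hat B_1(t)-B_1(t)=\Gamma(t_+)-\Gamma(t_-)+o_p(n^{-1/4}).
$$

Consider $n^{1/4}\sum\omega_k$. The indices $k<\rho$ that are not landings contribute a martingale with second moment at most $A/K+o(1)$, by Lemma 3. On $\mathcal A$, the indices $k\ge\rho$ contribute $o_p(1)$, since their predictable variation is $O(d)$ by Lemma 2(b). The $m$th landing contributes

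$$
c^{-1/2}\{1(\delta^{(m)}=1)-\pi_1\}\,\xi^{(m)}/v^{(m)}+o(1),
$$

and $m^*$ is tight. Taking limits in the same order as before, we obtain the conditional law given $\mathcal E$ of

$$
Y=c^{-1/2}\lim_{K\to\infty}\ \sum_{l_i\le l^*,\ |v_i|\le K}\{1(\bar\delta_i=1)-\pi_1\}\,\bar\xi_i/v_i. \tag{15}
$$

Condition on everything except the signs of the $v_i$ with $i\ne i^*$. Then (15) is a constant plus a series with independent fair signs. Its coefficients are square-summable because $\Sigma(l^*)<\infty$, so it converges. Infinitely many of them are non-zero because both causes have positive probability under $\nu$, so its law has no atoms. The statement for $\hat B_2$ follows from (c). $\Box$

### Proof of Proposition 3

*Part (a).* Steps 1 and 2 do not use the cause labels, so their behaviour is the same throughout $\mathcal P_q$. By Lemma 1, $\{\sigma,\hat B(\sigma)\}$ is within $O_p(n^{-1/8})$ of $(t_0,h_0)$. Whp, therefore, $\partial_h^2F_n\ge c/2$ on the rectangle in step 1.

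Write $H(t)=F_n\{t,B(t)\}$. This is a martingale with predictable variation $O(1/n)$ per unit time, plus a drift with rate $O_p(n^{-1/2})$. Since $a_n(t_0,h_0)=O_p(n^{-1/2})$, convexity gives $\hat z\ge H(t_0)-O_p(1/n)$. Evaluating $F_n$ at $y=-\alpha s/c$ bounds the inner minimum in step 1 by $-\alpha^2s^2/(4c)+O_p(n^{-1/2})$. Thus $\hat t-t_0=O_p(n^{-1/4})$. Since also $\hat z\le H(\hat t)$,

$$
\hat z=H(t_0)+O_p\{(d/n)^{1/2}\}.
$$

For $|s|\ge d$, whp the equation $F_n=\hat z$ has exactly one root in the cone around $B$ used in Lemma 1. This root is at distance $o_p(|s|)$ from $B(t)$. By convexity, the sign rule in step 2 selects it at both starting times. Whp $F_n$ changes at intervals of at most $n^{-1}\log^2n$, so the nearest-root rule continues to select it. Consequently

$$
|\check B(t)-B(t)|\le A|H(t)-\hat z|/|s| .
$$

For fixed $t\ne t_0$, Taylor expansion gives $\check B(t)-B(t)=\{H(t_0)-H(t)\}/a_0(t)+o_p(n^{-1/2})$. Asymptotic normality follows from the central limit theorem and (iii).

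The martingale part of $H(t)-H(t_0)$ has mean absolute value at most $A(|s|/n)^{1/2}$. Since $d=o(r)$, integration gives

$$
\int_{|t-\hat t|>r}\frac{|\check B-B|}{|s|}\,dt=O_p\{(nr)^{-1/2}\}.
$$

Now condition on the first half of the sample. Outside the gap, as in Lemma 1, $\check B_j-B_j$ has a martingale part with predictable variation $O\{1/(nr)\}$. Its drift is bounded by $\{A|\check B-B|+O_p(n^{-1/2})\}/|s|$. These bounds depend only on the constants defining $\mathcal P_q$. The accumulated error outside the gap is thus $O_p\{(nr)^{-1/2}\}$.

Polynomial extrapolation multiplies this error by a constant depending on $q$, and adds a bias of order $r^{q+1}$. Both $(nr)^{-1/2}$ and $r^{q+1}$ equal $n^{-(q+1)/(2q+3)}$.

*Part (b).* Start from the law in the statement. Let $\varphi_0$ be a sufficiently small smooth function, supported in $[-1,1]$, with positive integral. Put

$$
\varphi(t)=r^q\varphi_0(s/r),\qquad w(t,O)=\frac{\varphi(t)\,a_0(t)\,W}{E\{W^2e^{B(t)X}R(t)\}} .
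$$

Replace $(\lambda^1,\lambda^2)$ by $(\lambda^1+w,\lambda^2-w)$ and $(\beta_1,\beta_2)$ by $(\beta_1+\varphi,\beta_2-\varphi)$. The all-cause hazards are unchanged. The counterfactual cause-specific hazards change by $\pm(w-\varphi X)$ and remain positive for large $n$. Moreover,

$$
E\{We^{B(t)X}R(t)(w-\varphi X)\}=0 .
$$

For binary $G$, this says that the counterfactual subdensities still agree in the two arms. The new law therefore satisfies (1) and belongs to $\mathcal P_q$ for large $n$.

The two laws differ only in the probability that a death has cause 1. That probability is bounded away from 0 and 1, and it changes by $O(r^{q+1})$ on a time interval of length $2r$. The Kullback–Leibler divergence between the samples is thus $O(nr^{2q+3})=O(1)$. For fixed $t>t_0$ and large $n$, the values of $B_1(t)$ differ by $r^{q+1}\int\varphi_0$. If two laws have divergence at most $A$, every test between them has maximal error probability at least $e^{-A}/4$ (Tsybakov, 2009, Theorem 2.2). The lower bound follows. $\Box$
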